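# How Much Evaluation Noise Can a Large Swarm Absorb? Sharp Thresholds for Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for consensus-based optimization (CBO) with a noisy objective function describe the oracle by its mean squared error. We ask when more particles can compensate for noise that is not small, and show that the answer depends on the lower tail of the noise. For log-concave additive noise we find the sharp number $N$ of particles needed, in the worst case, to locate a quadratic well of depth $\Delta$ in $\mathbb R^d$. It is $\Delta^{-1-d/2+o(1)}$ for uniform noise, it satisfies $\log N\sim\sigma^2d^2\log^2(1/\Delta)/(8\Delta^2)$ for Gaussian noise, and no number suffices for Laplace noise. The lower bound holds over infinitely many iterations and for every weighting rule that favours smaller observed values. Under the consensus condition of Bellavia and Malaspina, we also prove that the method can be tuned to converge as $N\to\infty$ if and only if the lower tail of the noise has all exponential moments. With long-tailed noise, however small its variance, the output becomes independent of the objective function.

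## 1 Introduction

We are concerned with the problem
$$x^*=\operatorname*{arg\,min}_{x\in\mathbb R^d}f(x),$$
where the continuous, possibly non-convex, function $f$ is observed only through a stochastic oracle $\hat f(x,\omega)$.

CBO methods move $N$ particles towards an average of their positions, weighted by $e^{-\alpha f}$. They were introduced in [19] and analysed through their mean-field limit in [6, 12]. Component-wise diffusion and mini-batches were proposed in [7]. The discrete-time iteration was studied in [16, 17].

Bellavia and Malaspina [3] replace $f$ in the weights by independent noisy evaluations. They prove consensus under a condition $\vartheta<1$ on the parameters. They also show that the mean squared distance from $x^*$ falls below $\varepsilon$ in $O(\log\varepsilon^{-1})$ iterations, under two further assumptions. The first is that some particle is close to $x^*$ at a certain iteration. The second is that the noise level is below a bound proportional to $1/(\alpha\sqrt N)$, or to $1/(\alpha\sqrt{\log N})$ for Gaussian noise. The decentralized extension [2] also describes the oracle by its mean squared error. It uses a similar hitting assumption, which is verified there for a simplified dynamics. In [5] a stochastic objective is replaced by a sample average or a quadrature before CBO is applied.

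The noise bound in [3] gets worse as $N$ grows, although one might expect a larger swarm to average the errors out. We determine when it does.

- Theorem 3.8 gives a sharp threshold linking the number of particles, the noise law and the depth of the global well. Its negative half, Theorem 3.7, is non-asymptotic and uniform in time. It covers adaptive choices of $\alpha$, rank-based weights and elite selection.
- Theorem 3.10 characterizes the additive noises for which some choice of $\alpha=\alpha_N$ gives convergence, and those for which every $\alpha_N\to\infty$ does. Theorem 3.11 identifies the output under long-tailed noise.

The positive results need neither small noise nor a hitting assumption. Both halves of the sharp threshold also hold for a diffusion parameter that does not decrease with $N$.

The importance of tails in noisy selection is known in other settings. These include evolution strategies with Cauchy noise [1], Goodhart's law [11, 18], a population model [20], and best-of-$N$ selection [15]. That a selection rule can change the function being optimized is discussed in [14]. For a single iteration, our threshold compares two sample maxima, as does the maximum test for sparse mixtures [10]. The additional difficulty in CBO is that the particles become dependent, and that the diffusion gives them infinitely many chances to find the well. To our knowledge, no necessary conditions or sharp thresholds of this kind were available for CBO.

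Section 2 defines the method and Section 3 contains the analysis. Section 4 applies it to absolute noise, relative noise and subsampling, the three oracles tested in [3]. Section 5 concludes.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $Q(z,r)=\{x:\|x-z\|_\infty\le r\}$. Further, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Unless otherwise stated, limits are taken as $N\to\infty$ with $d$ fixed.

## 2 The method and the parameter regimes

Fix $\gamma\in(0,1)$ and let $N\ge2$. The iteration of [3] is
$$x^i_{k+1}=m_k+A^i_k(x^i_k-m_k),\qquad m_k=\sum_{j=1}^Nw^j_kx^j_k,\tag{1}$$
where $A^i_k=\operatorname{diag}(1-\gamma-\eta^i_{k,s})_{s=1}^d$ and
$$w^i_k=\frac{e^{-\alpha Y^i_k}}{\sum_je^{-\alpha Y^j_k}},\qquad Y^i_k=\hat f(x^i_k,\omega^i_k).\tag{2}$$
The $x^i_0$ have law $\rho_0$, the $\eta^i_{k,s}$ have law $\mathcal N(0,\xi^2)$, and the $\omega^i_k$ are identically distributed. All these variables are independent. The parameter $\alpha=\alpha_N>0$ may depend on $N$. We denote by $\mathcal F_k$ the history just before the oracle is called at iteration $k$.

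Let $\mu=(1-\gamma)^2+\xi^2$. We always work in one of two regimes.

- **(P1)** $\xi=\xi_N\ge0$ and $\vartheta:=1-\gamma+8\xi(\log(\sqrt2N))^{1/2}<1$. This is the condition of [3].
- **(P2)** $\xi>0$ does not depend on $N$, and $\mu<1$.

In both regimes $\xi<1$. Under (P1) we have $\xi<\gamma/8$, and hence
$$\mu\le(1-\gamma)^2+6\xi^2\le1-\gamma/2.\tag{3}$$

A *monotone rule* is any choice of probability vectors $w_k$, measurable with respect to $\mathcal F_k$ and $(Y^i_k)_i$, such that $Y^i_k<Y^j_k$ implies $w^i_k\ge w^j_k$. The weights (2) are used unless we refer to monotone rules.

We say that the method **finds** a point $z$ if $m_k\to z$ in probability for every fixed $k$. We write
$$V_k(z)=\frac1N\sum_i\|x^i_k-z\|^2,\qquad V_k=V_k(x^*).$$

## 3 Convergence Analysis

Our results use the following assumptions.

**Assumption A1.** The function $f$ is continuous, and $\inf_{\|x-x^*\|\ge r}f(x)>f_*:=f(x^*)$ for every $r>0$.

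**Assumption A2.** The law $\rho_0$ does not depend on $N$. It has a bounded, compactly supported density, which is bounded below by a positive constant near $x^*$. We say that A2 holds *at $z$* if this is true with $z$ in place of $x^*$.

**Assumption A3.** The oracle is $\hat f(x,\omega)=f(x)+\omega$.

Under A3 we set
$$Z=-\omega,\qquad G(t)=\mathbb P(Z\ge t),\qquad M(\alpha)=\mathbb E[e^{\alpha Z}].$$
Thus $G(t)$ is the probability that the oracle underestimates $f$ by at least $t$. No moment of $\omega$ is assumed to be finite.

### 3.1 Diameter and consensus point

Let $D_k=\max_{i,j}\|x^i_k-x^j_k\|_\infty$. Let $L$ bound the diameter of the support of $\rho_0$ in the maximum norm. Let $\Omega_K$ be the event that $|\eta^i_{k,s}|\le\gamma/4$ for all $i,s$ and all $k<K$. The next lemma follows the arguments of [2, 3] and is proved in the Appendix.

**Lemma 3.1.** *Under (P1), the following statements hold for any monotone rule.*

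*i) For each $k$, $\mathbb P(\max_{i,s}|\eta^i_{k,s}|>\gamma/4)\le d/N$. On $\Omega_K$, for $k<K$,*
$$\|A^i_k\|_\infty\le1-\tfrac{3\gamma}4,\qquad\|I_d-A^i_k\|_\infty\le\tfrac{5\gamma}4,\qquad D_{k+1}\le(1-\tfrac\gamma2)D_k.$$

*ii) $\mathbb E[D_k]\le dL(1-\gamma/2)^k$, and*
$$\mathbb E\Big[\sum_{l\ge k}\max_i\|x^i_{l+1}-x^i_l\|_\infty\,\Big|\,\mathcal F_k\Big]\le3dD_k.$$
*In particular, as $k\to\infty$ all particles converge almost surely to one point $x_\infty$.*

Iterating (1) gives, for any $z$,
$$x^i_k-z=P^i_k(x^i_0-z)+\sum_{l<k}B^i_{k,l}(m_l-z),\tag{4}$$
where $P^i_k=A^i_{k-1}\cdots A^i_0$ and $B^i_{k,l}=A^i_{k-1}\cdots A^i_{l+1}(I_d-A^i_l)$. These matrices are diagonal, and $\sum_{l<k}B^i_{k,l}=I_d-P^i_k$.

**Lemma 3.2.** *Suppose that A2 holds at $z$ and that the method finds $z$. Then*
$$V_k(z)-\mu^k\,\mathbb E\|x^1_0-z\|^2\to0\quad\text{in probability, for every }k.$$
*Hence $\mathbb P(V_k(z)\le\varepsilon)\to1$ for some $k=O(\log\varepsilon^{-1})$. Under (P1), moreover, $x_\infty\to z$ in probability.*

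*Proof.* For fixed $k$, the moments of the matrices in (4) are bounded uniformly in $N$. Therefore $N^{-1}\sum_i\|B^i_{k,l}\|_\infty^2$ is bounded in probability, and the sum in (4) has vanishing mean square over $i$. The variables $\|P^i_k(x^i_0-z)\|^2$ are i.i.d., with bounded variance and mean $\mu^k\mathbb E\|x^1_0-z\|^2$. Chebyshev's inequality gives the first claim.

Under (P1), Lemma 3.1 gives $\mathbb E\|x_\infty-m_k\|_\infty\le(1+3d)dL(1-\gamma/2)^k$. Let $N\to\infty$ and then $k\to\infty$. ∎

### 3.2 A sufficient condition for general oracles

The following lemma replaces the hitting assumption. It is proved simultaneously for all possible values of the earlier consensus points, which removes the dependence between the particles.

**Lemma 3.3.** *Let A2 hold at $z$ and fix $K\ge1$. There is $R_K>0$ such that, for each $\kappa\in(0,1/2]$, there are $c,C>0$ with the following property. For all $N$, all $R\le R_K$ and all $k<K$,*
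$$\mathbb P\Big(m_l\in Q(z,R)\ \forall l<k\ \text{ and }\ \#\{i:x^i_k\in Q(z,\kappa R)\}<cNR^d\Big)\le\frac C{NR^d}.$$

*Proof.* Take $z=0$ and $a_0=(1-\gamma)/2$. Call particle $i$ *regular* if all diagonal entries of $A^i_0,\dots,A^i_{K-1}$ lie in $[a_0,1]$. Since $\xi\le1$, the probability of this is bounded below by a positive constant. For a regular particle, the diagonal entries of $P^i_k$ lie in $[a_0^K,1]$, and the $B^i_{k,l}$ are nonnegative with sum at most $I_d$.

Choose $\lceil2/\kappa\rceil^d$ points of $Q(0,R)$ such that every point of this cube is within $\kappa R/2$ of one of them in the maximum norm. Fix $\tilde m_0,\dots,\tilde m_{k-1}$ among these points. The events
$$\Big\{i\text{ is regular and }\Big\|P^i_kx^i_0+\sum_{l<k}B^i_{k,l}\tilde m_l\Big\|_\infty\le\frac{\kappa R}2\Big\},\qquad i=1,\dots,N,$$
are independent. Given the diffusion variables of a regular particle, the inequality restricts $x^i_0$ to a box of volume at least $(\kappa R)^d$ inside $Q(0,2R/a_0^K)$.

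Choose $R_K$ so that the density of $\rho_0$ is bounded below on $Q(0,2R_K/a_0^K)$. Each event then has probability at least $2cR^d$, for some $c>0$. By Chebyshev's inequality, at least $cNR^d$ of them occur, except with probability $2/(cNR^d)$.

Take a union bound over the choices of $(\tilde m_l)$, whose number depends only on $K,\kappa,d$. If all $m_l\in Q(0,R)$, one choice satisfies $\|m_l-\tilde m_l\|_\infty\le\kappa R/2$ for all $l<k$. By (4), the particles counted for that choice lie in $Q(0,\kappa R)$ at iteration $k$. ∎

**Lemma 3.4.** *Let A2 hold at $z$, fix $K$ and $\kappa\in(0,1/2]$, and set $g(x)=e^{-\alpha\hat f(x,\omega)}$. The oracle and the numbers $R\in(0,R_K]$, $u\in(0,\infty)$, $u'\in(0,\infty]$ may depend on $N$. Define*
$$W_{\rm in}=\inf_{x\in Q(z,\kappa R)}\mathbb E[g(x)\wedge u],\qquad W_{\rm out}=\sup_{x\notin Q(z,R/2)}\mathbb E[g(x)\wedge u'],$$
*and $\pi=\sup_{x\notin Q(z,R/2)}\mathbb P(g(x)>u')$. If*
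$$\frac u{NR^dW_{\rm in}}\to0,\qquad\frac{W_{\rm out}}{R^{d+1}W_{\rm in}}\to0,\qquad N\pi\to0,\tag{5}$$
*then $\mathbb P(m_k\in Q(z,R)\ \forall k<K)\to1$.*

*Proof.* Take $z=0$ and fix $k<K$. Let $E$ be the event that $m_l\in Q(0,R)$ for all $l<k$, and let $S=N^{-1}\sum_i\|x^i_k\|_\infty$. By (4), $\mathbb E[S\mathbf 1_E]$ is bounded uniformly in $N$.

Let $J$ index the particles in $Q(0,\kappa R)$, and $J'$ those outside $Q(0,R/2)$. With $g_i=e^{-\alpha Y^i_k}$,
$$\|m_k\|_\infty\le\frac R2+\frac{\sum_{J'}g_i\|x^i_k\|_\infty}{\sum_Jg_i}.$$

Condition on $\mathcal F_k$ and suppose $|J|\ge cNR^d$. The variance of $\sum_J(g_i\wedge u)$ is at most $u$ times its mean. So the denominator is at least $cNR^dW_{\rm in}/2$, except with probability $4u/(cNR^dW_{\rm in})$.

Except with probability $N\pi$, the numerator equals $\sum_{J'}(g_i\wedge u')\|x^i_k\|_\infty$, whose conditional mean is at most $NSW_{\rm out}$. Markov's inequality and Lemma 3.3 give
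$$\mathbb P\big(E,\ m_k\notin Q(0,R)\big)\le\frac C{NR^d}+\frac{4u}{cNR^dW_{\rm in}}+N\pi+\frac{4W_{\rm out}\mathbb E[S\mathbf 1_E]}{cR^{d+1}W_{\rm in}}.$$
Since $W_{\rm in}\le u$, all four terms vanish by (5). Sum over $k<K$. ∎

**Corollary 3.5.** *Let A3 hold and let $h,q\ge0$. Suppose that $f\le f_1$ on $Q(z,\kappa R)$ and $f\ge f_1+h+q$ outside $Q(z,R/2)$. If some $t=t_N$ satisfies*
$$NR^dG(t)\to\infty,\qquad NG(t+h)\to0,\qquad e^{-\alpha q}R^{-d-1}\to0,$$
*then the conclusion of Lemma 3.4 holds. Here $f,f_1,h,q$ and $G$ may depend on $N$.*

*Proof.* Take $u=e^{\alpha(t-f_1)}$ and $u'=e^{-\alpha q}u$. On $Q(z,\kappa R)$ we have $g\wedge u\ge e^{\alpha((Z\wedge t)-f_1)}$, so $W_{\rm in}\ge uG(t)$. Outside $Q(z,R/2)$ we have $g\le e^{\alpha(Z-h-q-f_1)}$, so $g\wedge u'\le e^{-\alpha q}e^{\alpha((Z\wedge t)-f_1)}$. Hence $W_{\rm out}\le e^{-\alpha q}W_{\rm in}$ and $\pi\le G(t+h)$, and (5) follows. ∎

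### 3.3 A lower bound for all monotone rules

In this subsection A3 holds and $G$ is continuous. For $\Delta>0$, define
$$\Gamma=\sup_{t\in\mathbb R}\frac{NG(t-\Delta)}{\max\{NG(t),1\}}\ge1.\tag{6}$$
This number measures how much an advantage of $\Delta$ can increase the share of a group of particles among the best observed values.

**Lemma 3.6.** *Let $\mathcal I\subset\{1,\dots,N\}$ have cardinality $\varphi N$, with $\varphi\le1/10$. Let $\delta_i\in[0,\Delta]$ be deterministic, with $\delta_i=0$ for $i\notin\mathcal I$, and let $Z_i$ be independent copies of $Z$. Let $w$ be a random probability vector such that $Z_i+\delta_i>Z_j+\delta_j$ implies $w_i\ge w_j$. Then, for any deterministic vectors $y_i$,*
$$\mathbb E\Big[\Big(\sum_{i\in\mathcal I}w_i\Big)^2\Big]\le8\Gamma\varphi,\qquad\mathbb E\Big\|\sum_{i\notin\mathcal I}w_iy_i\Big\|^2\le\frac{40}{9N}\sum_{i=1}^N\|y_i\|^2.$$

*Proof.* Let $n=N-|\mathcal I|\ge9N/10$ and $T=\sum_{\mathcal I}w_i$. For the first inequality we may assume $\mathcal I\ne\emptyset$. Almost surely there are no ties, so $w$ is a convex combination of uniform distributions on sets of the form $\{i:Z_i+\delta_i\ge t\}$. Therefore
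$$T\le\sup_t\frac{n_1(t)}{1+n_0(t)},$$
where $n_1(t)=\#\{i\in\mathcal I:Z_i\ge t-\Delta\}$ and $n_0(t)=\#\{i\notin\mathcal I:Z_i\ge t\}$.

The variables $U_i=G(Z_i)$ are independent and uniform on $[0,1]$. By Lemma A.2, there is a variable $\zeta_1$, depending only on $(U_i)_{i\in\mathcal I}$, such that
$$n_1(t)\le\zeta_1\varphi NG(t-\Delta)\ \text{ for all }t,\qquad\mathbb P(\zeta_1>\lambda)\le1/\lambda.$$

Let $U_{(1)}\le\dots\le U_{(n)}$ be the order statistics of $(U_i)_{i\notin\mathcal I}$, and put $U_{(n+1)}=1$. Set $\zeta_2=\max_{j\le n+1}(n+1)U_{(j)}/j\ge1$. Uniform spacings are exchangeable, so Lemma A.1 gives $\mathbb E[\zeta_2^2]\le4(n+1)^2\mathbb E[U_{(1)}^2]\le8$. Since $U_i<G(t)$ implies $Z_i>t$, we have $G(t)\le U_{(n_0(t)+1)}$. Hence
$$\max\{NG(t),1\}\le\tfrac{10}9\zeta_2\,(1+n_0(t)).$$

It follows that $T\le\frac{10}9\Gamma\varphi\zeta_1\zeta_2$. As $\zeta_1$ and $\zeta_2$ are independent,
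$$\mathbb P(T>\tau)\le\tfrac{10}9\sqrt8\,\Gamma\varphi/\tau\le4\Gamma\varphi/\tau.$$
Thus $\mathbb E[T^2]=\int_0^12\tau\,\mathbb P(T>\tau)\,d\tau\le8\Gamma\varphi$.

For the second inequality, list the $y_i$, $i\notin\mathcal I$, by decreasing $Z_i$. This order is uniformly random. Let $\bar y_j$ be the average of the first $j$ vectors. The weights are nonincreasing along the list and have sum at most one, so $\|\sum_{i\notin\mathcal I}w_iy_i\|\le\max_j\|\bar y_j\|$. Lemma A.1 bounds the second moment of this maximum by $\frac4n\sum_{i\notin\mathcal I}\|y_i\|^2$. ∎

Consider now the objective function
$$f_\Delta(x)=1+\Delta\,\psi\big(\|x-x^*\|^2/\Delta\big),\qquad\psi(u)=1-(1-u)_+^3.$$
It has a single well of depth $\Delta$ and radius $\sqrt\Delta$, and is constant elsewhere. It is $C^2$, with Hessian bounded uniformly in $\Delta$, and it satisfies all the assumptions made on the objective function in [3].

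**Theorem 3.7.** *Let $f=f_\Delta$, and let $\rho_0$ satisfy A2 and have mean zero. Put $v=\mathbb E\|x^1_0\|^2$, and suppose $a:=\min_s|x^*_s|>0$. Assume one of the following:*

- *(P2) holds and $(1-\gamma)^2+6\xi^2<1$;*
- *(P1) holds and $\rho_0$ is supported in $Q(0,(1+\gamma/4)a)$.*

*Then, for every $N\ge2$ and every monotone rule,*
$$\mathbb P\Big(\inf_{k\ge0}V_k<\frac{a^2}4\Big)\le C_0\frac{\sqrt v}a+C_1\Big(\sqrt{\Gamma\Delta^{d/2}}+N^{-1/2}\Big).\tag{7}$$
*The constant $C_0$ depends only on $\gamma$ and, under (P2), on $\xi$. The constant $C_1$ does not depend on $N$, $\Delta$, $G$ or the rule. Under (P2) the term $N^{-1/2}$ can be omitted.*

*Proof.* Put $\chi=\Gamma\Delta^{d/2}$. By enlarging $C_1$, we may assume that $\chi$ is smaller than a fixed constant of our choice. In particular, since $\Gamma\ge1$, we may assume $\sqrt\Delta\le\gamma a/8$. Below, $C$ denotes constants with the same dependence as $C_1$.

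Let $\bar x_k$ be the mean of the particles. Let $\mathcal I_k=\{i:\|x^i_k-x^*\|<\sqrt\Delta\}$ and $\varphi_k=|\mathcal I_k|/N$. Define
$$v_k=\frac1N\sum_i\|x^i_k-\bar x_k\|^2,\qquad e_k=\frac1N\sum_i\|x^i_k-m_k\|^2=v_k+\|m_k-\bar x_k\|^2.$$
Let $E_0$ be the sure event, and set
$$E_k'=E_k\cap\{\varphi_k\le\tfrac1{10},\ \|\bar x_k\|_\infty\le\tfrac a4\},\qquad E_{k+1}=E'_k\cap\{\|m_k\|_\infty\le\tfrac a4\}.$$
Under (P1), we also intersect $E_{k+1}$ with $\Omega_{k+1}$. Both $E_k$ and $E_k'$ belong to $\mathcal F_k$. We derive a closed system of inequalities for
$$\bar v_k=\mathbb E[v_k\mathbf 1_{E_k}],\qquad\bar\varphi_k=\mathbb E[\varphi_k\mathbf 1_{E_k}],\qquad\bar e_k=\mathbb E[e_k\mathbf 1_{E'_k}].$$

*Step 1: the consensus point.* On $E'_k$ we have $\|x^i_k-\bar x_k\|\le C$ for $i\in\mathcal I_k$. Hence
$$\|m_k-\bar x_k\|^2\le\frac98\Big\|\sum_{i\notin\mathcal I_k}w^i_k(x^i_k-\bar x_k)\Big\|^2+9C^2\Big(\sum_{i\in\mathcal I_k}w^i_k\Big)^2.$$
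Apply Lemma 3.6 conditionally on $\mathcal F_k$, with $\delta_i=1+\Delta-f_\Delta(x^i_k)$. This gives
$$\bar e_k\le6\bar v_k+C\Gamma\bar\varphi_k.\tag{8}$$

*Step 2: the variance.* By (1),
$$x^i_{k+1}-\big((1-\gamma)\bar x_k+\gamma m_k\big)=(1-\gamma)(x^i_k-\bar x_k)-\operatorname{diag}(\eta^i_{k,s})_s\,(x^i_k-m_k).$$
The variance $v_{k+1}$ is at most the mean squared distance from any point. The $\eta^i_{k,s}$ are centred and independent of $(\mathcal F_k,m_k)$. Therefore
$$\bar v_{k+1}\le(1-\gamma)^2\bar v_k+\xi^2\bar e_k.\tag{9}$$

*Step 3: the particles in the well.* We claim that
$$\bar\varphi_0\le C\Delta^{d/2},\qquad\bar\varphi_{k+1}\le C\Delta^{d/2}\bar e_k.\tag{10}$$
The first bound holds because $\rho_0$ has a bounded density.

Under (P2), let $p$ be the density of $1-\gamma-\eta$. For $y\ne0$, the density of $(1-\gamma-\eta)y$ at $t$ is $p(t/y)/|y|$. Since $|r|p(r)$ and $|r|^3p(r)$ are bounded, this density is at most $C\min\{|t|^{-1},y^2|t|^{-3}\}$.

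Suppose $\|m_k\|_\infty\le a/4$. For $i$ to belong to $\mathcal I_{k+1}$, each coordinate of $A^i_k(x^i_k-m_k)$ must fall in an interval of length $2\sqrt\Delta$ on which $|t|\ge a/2$. This is impossible if a coordinate of $x^i_k-m_k$ vanishes. Otherwise, use the second density bound for one coordinate and the first for the others. The conditional probability is then at most $C\Delta^{d/2}\|x^i_k-m_k\|^2$, which gives (10).

Under (P1), Lemma 3.1 and induction show that on $E_{k+1}$
$$\|x^i_{k+1}\|_\infty\le\Big(1-\frac{3\gamma}4\Big)\Big(1+\frac\gamma4\Big)a+\frac{5\gamma}4\cdot\frac a4\le\Big(1-\frac{3\gamma}{16}\Big)a<a-\sqrt\Delta.$$
So $\bar\varphi_{k+1}=0$, and (10) holds again.

*Step 4: contraction.* Use the same $C$ in (8) and (10), and put $y_k=\bar v_k+C\Gamma\bar\varphi_k/6$. Then $\bar e_k\le6y_k$, $y_0\le v+C^2\chi$, and
$$y_{k+1}\le\big((1-\gamma)^2+6\xi^2+C^2\chi\big)y_k.$$
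By the hypothesis on $\xi$, or by (3), for small $\chi$ the factor is at most some $\lambda<1$ with the same dependence as $C_0$. Hence
$$\sum_k\sqrt{\bar e_k}\le\frac{\sqrt{6(v+C^2\chi)}}{1-\sqrt\lambda},\qquad\sum_k\bar\varphi_k=O(\chi).\tag{11}$$

*Step 5: conclusion.* Let
$$S=\|\bar x_0\|+\sum_k\mathbf 1_{E'_k}\big(\|m_k-\bar x_k\|+\|\bar x_{k+1}-\bar x_k\|\big).$$
Given $(\mathcal F_k,m_k)$, the mean of $\|\bar x_{k+1}-\bar x_k\|^2$ is at most $(\gamma^2+\xi^2)e_k\le2e_k$. Thus $\mathbb E[S]\le\sqrt v+3\sum_k\sqrt{\bar e_k}$.

Consider the event that $S\le a/4$ and that none of the events $E_k\cap\{\varphi_k>1/10\}$ occurs. By (11) and Markov's inequality, its complement has probability at most $C_0\sqrt v/a+C\sqrt\chi$. On this event, $E_k$ implies $\|\bar x_k\|\le S$ and hence $E_k'$. In turn, $E_k'$ implies $\|m_k\|\le S$.

Under (P2), induction now gives $\|\bar x_k\|_\infty\le a/4$ for all $k$. Under (P1), it gives the same bound for $k\le K:=\lceil\sqrt N\rceil$, provided $\Omega_K$ occurs. By Lemma 3.1, except with probability $CN^{-1/2}$, the event $\Omega_K$ occurs and the mean moves by at most $a/4$ after iteration $K$.

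In both cases $\sup_k\|\bar x_k\|_\infty\le a/2$. Therefore $V_k\ge\|\bar x_k-x^*\|^2\ge a^2/4$ for all $k$. ∎

### 3.4 The sharp threshold

Fix $x^*$. Let $\mathcal C_\Delta$ be the class of continuous functions such that
$$\min\{\|x-x^*\|^2,\Delta\}\le f(x)-f_*\le3\|x-x^*\|^2\qquad\text{for all }x.$$
These functions may have many local minima, at heights at least $\Delta$ above the global one. The class contains $f_\Delta$.

Suppose that $G$ is continuous and log-concave, as is the case when the noise has a log-concave density. Choose $b_N$ with $G(b_N)=1/N$. The ratio $G(t-\Delta)/G(t)$ is nondecreasing where $G(t)>0$. So the supremum in (6) is attained at $b_N$, and
$$\Gamma=N\,G(b_N-\Delta).\tag{12}$$

**Theorem 3.8.** *Let $\Delta=\Delta_N\to0$. Let A3 hold with a continuous log-concave $G$, which may depend on $N$. Define*
$$\Lambda_N=\frac{\log\big(N\,G(b_N-\Delta)\big)}{\frac d2\log(1/\Delta)}.$$

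*a) Suppose that $\liminf\Lambda_N>1$ and $\alpha_N\Delta/\log(1/\Delta)\to\infty$. Under (P1) or (P2), for every $\rho_0$ satisfying A2, all $f=f_N\in\mathcal C_\Delta$ and every $K$,*
$$\mathbb P\big(\|m_k-x^*\|_\infty\le2\sqrt\Delta\ \ \forall k<K\big)\to1.$$
*In particular, the method finds $x^*$, and the conclusions of Lemma 3.2 hold.*

*b) Suppose that $\limsup\Lambda_N<1$. Assume (P1), or (P2) with $(1-\gamma)^2+6\xi^2<1$. For every $\delta>0$ there is $\rho_0$ satisfying A2 such that, for $f=f_\Delta$ and any monotone rules,*
$$\limsup_{N\to\infty}\mathbb P\Big(\inf_{k\ge0}V_k<\tfrac14\Big)\le\delta.$$

*Proof.* a) Choose $\varepsilon\in(0,1/10)$ such that $\Gamma\ge\Delta^{-(1+5\varepsilon)d/2}$ for large $N$. Take $R=2\sqrt\Delta$ and $\kappa=(\varepsilon/(12d))^{1/2}$. Then $f\le f_*+\varepsilon\Delta$ on $Q(x^*,\kappa R)$, and $f\ge f_*+\Delta$ outside $Q(x^*,R/2)$. In Corollary 3.5, choose
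$$f_1=f_*+\varepsilon\Delta,\qquad h=(1-2\varepsilon)\Delta,\qquad q=\varepsilon\Delta,\qquad t=b_N-(1-3\varepsilon)\Delta.$$
The function $r\mapsto\log(NG(b_N-r))$ is concave. It equals $0$ at $r=0$ and $\log\Gamma$ at $r=\Delta$. Hence
$$NG(t)\ge\Gamma^{1-3\varepsilon},\qquad NG(t+h)=NG(b_N+\varepsilon\Delta)\le\Gamma^{-\varepsilon}\to0.$$
Since $(1+5\varepsilon)(1-3\varepsilon)>1$, we get $NR^dG(t)\to\infty$. The hypothesis on $\alpha_N$ gives $e^{-\alpha q}R^{-d-1}\to0$. Corollary 3.5 applies.

b) Translate so that $x^*=(1,\dots,1)$, which gives $a=1$. Let $\rho_0$ be the mixture of the uniform laws on $Q(0,\theta)$ and on $Q(0,1+\gamma/4)$, with weights $1-\theta$ and $\theta$. It satisfies A2, and $C_0\sqrt v\le\delta$ for small fixed $\theta>0$. The hypothesis gives $\Gamma\Delta^{d/2}\to0$, so (7) proves the claim. ∎

### 3.5 Noise with an arbitrary fixed law

We now drop all regularity assumptions on $G$, and keep $f$ and $G$ fixed. The negative results rest on the fact that, under (P1), finitely many misleading iterations cannot be corrected later.

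Fix $L$, a point $z\ne x^*$, and $\delta=\|z-x^*\|_\infty/3$. Choose $K$ with $3dL(1-\gamma/2)^K\le\delta/2$, and put
$$r=4^{-K}\delta,\qquad\tau=\min\{r/L,1/2\},\qquad J=\{i:x^i_0\in Q(z,r)\}.$$
The constants $K,r,\tau$ depend on $\rho_0$ only through $L$.

**Lemma 3.9.** *Assume (P1), and let $0<\varrho<\rho_0(Q(z,r))$. Let $H_k$ be the event that $|J|\ge\varrho N$, that $x^i_k\in Q(z,\delta)$ for $i\in J$, and that $x^i_k\in Q(z,\delta+L)$ for all $i$. Suppose that, for some $c>0$ and along a sequence $N_j\to\infty$,*
$$\mathbb P\Big(\sum_{i\notin J}w^i_k\le\tau\,\Big|\,\mathcal F_k\Big)\ge c\quad\text{on }H_k,\text{ for all }k<K.\tag{13}$$
*Then $x_\infty$ does not converge to $x^*$ in probability.*

*Proof.* Let $E_k$ be the intersection of $\Omega_k$, $\{|J|\ge\varrho N\}$ and the events $\{\sum_{i\notin J}w^i_l\le\tau\}$ for $l<k$. Put $r_l=\max_{i\in J}\|x^i_l-z\|_\infty$.

On $E_k$, for $l<k$, we have $D_l\le L$ and $\|m_l-z\|_\infty\le r_l+\tau L\le r_l+r$. Lemma 3.1 gives $r_{l+1}\le r_l+\frac54(r_l+r)$, so $r_k\le4^kr$. Therefore $E_k\subset H_k$ for $k\le K$.

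By (13), $\mathbb P(E_{k+1})\ge c(1-d/N)\mathbb P(E_k)$. Also $\mathbb P(E_0)\to1$. On $E_K$ we have $3dD_K\le\delta/2$. By Lemma 3.1 ii), the conditional probability that $x_\infty\in Q(z,2\delta)$ is then at least $1/2$. Hence
$$\liminf_j\mathbb P(\|x_\infty-x^*\|_\infty\ge\delta)\ge c^K/2.\qquad∎$$

Part b) of the next theorem uses Gnedenko's condition [13] for the stability of sample maxima:
$$G(t+h)=o(G(t))\quad\text{as }t\to\infty,\text{ for every }h>0.\tag{14}$$
It is understood to hold when $Z$ is bounded above.

**Theorem 3.10.** *Let A1 and A3 hold, with $f$ and $G$ independent of $N$.*

*a) Suppose that $M(\alpha)<\infty$ for all $\alpha>0$, and let $\alpha_N\to\infty$ so slowly that $M(2\alpha_N)/M(\alpha_N)^2=o(N)$. Then, under (P1) or (P2), the method finds $x^*$ for every $\rho_0$ satisfying A2.*

*Conversely, suppose that $M(\alpha_0)=\infty$ for some $\alpha_0>0$. Then there is $\rho_0$ satisfying A2 such that, under (P1), no sequence $(\alpha_N)$ gives $x_\infty\to x^*$ in probability.*

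*b) Suppose that (14) holds. Then, under (P1) or (P2), the method finds $x^*$ for every $\alpha_N\to\infty$ and every $\rho_0$ satisfying A2.*

*Conversely, suppose that (14) fails, that (P1) holds and that $\alpha_N/\log N\to\infty$. Then for no $\rho_0$ satisfying A2 does $x_\infty\to x^*$ in probability.*

*Proof. Sufficiency.* Fix $K$ and an arbitrarily small $R\le R_K$. Define $\varepsilon>0$ by $\inf_{x\notin Q(x^*,R/2)}f(x)=f_*+5\varepsilon$. Choose $\kappa$ so that $f\le f_1:=f_*+\varepsilon$ on $Q(x^*,\kappa R)$.

For a), use Lemma 3.4 with $u=2e^{-\alpha f_1}M(2\alpha)/M(\alpha)$ and $u'=\infty$. Applying $y\wedge u\ge y-y^2/u$ to $y=e^{\alpha(Z-f_1)}$ gives $W_{\rm in}\ge e^{-\alpha f_1}M(\alpha)/2$. Hence
$$\frac u{W_{\rm in}}\le\frac{4M(2\alpha)}{M(\alpha)^2},\qquad\frac{W_{\rm out}}{W_{\rm in}}\le2e^{-4\alpha\varepsilon},\qquad\pi=0,$$
and (5) holds.

For b), first let $Z$ be unbounded above, and put $b_N=\sup\{t:G(t)\ge1/N\}$. Then $b_N\to\infty$ and $G(b_N)\ge1/N>G(b_N+\varepsilon)$. By (14),
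$$NG(b_N-\varepsilon)\to\infty,\qquad NG(b_N+2\varepsilon)\to0.$$
If $Z$ is bounded above, these limits hold with $b_N$ equal to its essential supremum. Apply Corollary 3.5 with $t=b_N-\varepsilon$, $h=3\varepsilon$ and $q=\varepsilon$.

*Necessity in a).* Take $z=x^*+(1/2,0,\dots,0)$ and $L=2$, which fixes $\delta,K,r,\tau$. Let $\Theta$ be the oscillation of $f$ on $Q(z,\delta+L)$, and set
$$\alpha_1=3\alpha_0,\qquad\lambda=\tau e^{-\alpha_1\Theta}/6,\qquad\varrho=1-3\lambda.$$
Let $\rho_0$ be the mixture of the uniform laws on $Q(z,r)$ and $Q(x^*,1)$, with weights $1-\lambda$ and $\lambda$.

Since $M(\alpha_0)=\infty$, the function $e^{2\alpha_0t}G(t)$ is unbounded. It is upper semicontinuous and vanishes at $-\infty$. So it has a maximizer $t_j$ on $(-\infty,j]$, and $t_j\to\infty$. For $t\le t_j$ we have $G(t)\le e^{2\alpha_0(t_j-t)}G(t_j)$, and thus
$$\mathbb E\big[e^{\alpha_1((Z\wedge t_j)-t_j)}\big]=\int_{-\infty}^{t_j}\alpha_1e^{\alpha_1(t-t_j)}G(t)\,dt\le3G(t_j).\tag{15}$$
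Take $N_j=\lfloor\lambda/G(t_j)\rfloor$. We verify (13) for large $j$, uniformly in $\alpha$, writing $Z_i=-\omega^i_k$.

Let $\alpha\le\alpha_1$. On $H_k$ we have $w^i_k\le e^{\alpha_1\Theta}e^{\alpha Z_i}/\sum_le^{\alpha Z_l}$. By symmetry, the conditional mean of $\sum_{i\notin J}w^i_k$ is at most $e^{\alpha_1\Theta}(1-\varrho)=\tau/2$. So (13) holds with $c=1/2$.

Let $\alpha\ge\alpha_1$. By (15), with probability at least $1/2$,
$$\sum_{i\notin J}e^{\alpha_1((Z_i\wedge t_j)-t_j)}\le6\lambda<1.$$
This forces $Z_i<t_j$ for all $i\notin J$. Independently, with probability at least $1-e^{-\varrho\lambda/2}$, some $l\in J$ has $Z_l\ge t_j$. When both events occur,
$$\sum_{i\notin J}e^{-\alpha_1(Y^i_k-Y^l_k)}\le6\lambda e^{\alpha_1\Theta}=\tau.$$
Each term is less than one, so it does not increase when $\alpha_1$ is replaced by $\alpha$. Hence $\sum_{i\notin J}w^i_k\le\tau$, and Lemma 3.9 applies.

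*Necessity in b).* There are $h,c_0>0$ and $t_j\to\infty$ with $G(t_j+h)\ge c_0G(t_j)>0$. Choose $z\ne x^*$ so close to $x^*$ that, on $Q(z,\delta)$, the density of $\rho_0$ is positive and $f\le f_*+h/2$. Take any admissible $\varrho$, and $N_j=\lceil1/G(t_j)\rceil$.

Consider the event that $Z_i<t_j$ for all $i\notin J$ and $Z_l\ge t_j+h$ for some $l\in J$. On $H_k$ its conditional probability is at least $(1-G(t_j))^{N_j}(1-e^{-\varrho c_0})$, which has a positive limit. On this event $\sum_{i\notin J}w^i_k\le Ne^{-\alpha h/2}\to0$. Lemma 3.9 applies again. ∎

*Remark.* The two conditions differ. Gaussian noise of any variance satisfies both, and so does any noise $\omega$ that is bounded below, even with infinite mean. If $Z$ is Poisson, then $M$ is finite but (14) fails. In that case, under (P1), a slowly growing $\alpha_N$ gives convergence and a rapidly growing one does not.

For heavier tails the method loses all information about $f$.

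**Theorem 3.11.** *Let A1–A3 and (P1) hold, with $f$ and $G$ fixed. Suppose that $G>0$ and $G(t+1)/G(t)\to1$ as $t\to\infty$. Let $\tilde x_\infty$ be the output obtained from the same random variables when $f$ is replaced by a constant. Then $x_\infty-\tilde x_\infty\to0$ in probability, for every sequence $(\alpha_N)$. If $\inf_N\alpha_N>0$, then $x_\infty$ converges in distribution to*
$$\gamma\sum_{k=0}^\infty(1-\gamma)^kX_k,$$
*where the $X_k$ are independent with law $\rho_0$.*

*Proof.* Fix $K$. On $\Omega_K$, up to iteration $K$, both swarms have diameter at most $L$ and stay in a compact set independent of $N$. Let $\Theta$ be the oscillation of $f$ on that set. Let $i_k$ be the index of the largest $Z^i_k=-\omega^i_k$, with ties broken uniformly at random.

Fix $\alpha_1>0$. The variable $e^{\alpha_1Z}$ has a slowly varying tail, so Lemma A.3 gives
$$\varepsilon_N:=e^{\alpha_1\Theta}\sum_{i\ne i_k}e^{\alpha_1(Z^i_k-Z^{i_k}_k)}\to0\quad\text{in probability}.$$
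Work on $\Omega_K$, with $k<K$. If $\alpha\ge\alpha_1$ and $\varepsilon_N\le1$, then $w_k$ and $\tilde w_k$ both put mass at most $\varepsilon_N$ outside $i_k$. If $\alpha\le\alpha_1$, then $\|w_k-\tilde w_k\|_1\le e^{\alpha_1\Theta}-1$. Since $\alpha_1$ is arbitrary and $\mathbb P(\Omega_K)\to1$, we get $\|w_k-\tilde w_k\|_1\to0$ in probability.

Let $\delta_k=\max_i\|x^i_k-\tilde x^i_k\|_\infty$. Then $\delta_0=0$ and, on $\Omega_K$,
$$\delta_{k+1}\le\delta_k+\tfrac54\big(\delta_k+L\|w_k-\tilde w_k\|_1\big).$$
Hence $\delta_K\to0$ in probability. By Lemma 3.1 ii), the expected motion of either swarm after iteration $K$ is $O((1-\gamma/2)^K)$, uniformly in $N$. This proves the first claim.

If $\inf\alpha_N>0$, the same estimate gives $m_k-x^{i_k}_k\to0$ in probability. The indices $i_0,\dots,i_K$ are independent and uniform, and they are independent of the initial positions and of the diffusion. Since $\xi_N\to0$, we have $A^{i_l}_k\to(1-\gamma)I_d$ in probability for $k,l\le K$. Induction in (1) gives
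$$x^{i_l}_k=(1-\gamma)^kx^{i_l}_0+\gamma\sum_{j<k}(1-\gamma)^jx^{i_j}_0+o_{\mathbb P}(1),\qquad k,l\le K.$$
The indices are distinct with probability tending to one. Let $N\to\infty$ and then $K\to\infty$, using Lemma 3.1 ii) once more. ∎

*Remark.* Theorem 3.11 applies to any nonzero multiple of a Student variable. With more than two degrees of freedom, this oracle is unbiased and satisfies the second-moment assumptions of [2, 3] with an arbitrarily small constant. So an admissible noise level stated only in terms of second moments must tend to zero as $N\to\infty$.

## 4 Applications

### 4.1 Absolute noise

By (12), $\log\Gamma$ is the integral of the hazard rate $-G'/G$ over $[b_N-\Delta,b_N]$. For a density proportional to $e^{-|t/\sigma|^p}$, with $p>1$ and $\sigma$ fixed, we have $b_N\sim\sigma(\log N)^{1/p}$ and $-G'(t)/G(t)\sim pt^{p-1}/\sigma^p$. Hence
$$\log\Gamma\sim\frac{p\Delta}\sigma(\log N)^{1-1/p}.$$
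For uniform noise on $[-\sigma,\sigma]$ and small $\Delta$, we have $\Gamma=1+N\Delta/(2\sigma)$. For Laplace noise, $\Gamma\le e^{\Delta/\sigma}$ for every $N$.

Put $\ell=\log(1/\Delta)$. For any fixed $\varepsilon>0$, Theorem 3.8 a) applies when $\log N$ is at least $1+\varepsilon$ times the critical value below. Theorem 3.8 b) applies when $\log N$ is at most $1-\varepsilon$ times that value.

| Noise | Critical value of $\log N$ |
|---|---|
| Uniform on $[-\sigma,\sigma]$ | $(1+d/2)\,\ell$ |
| $\mathcal N(0,\sigma^2)$ | $\sigma^2d^2\ell^2/(8\Delta^2)$ |
| Density $\propto e^{-\lvert t/\sigma\rvert^p}$, $p>1$ | $\big(\sigma d\ell/(2p\Delta)\big)^{p/(p-1)}$ |
| Laplace | $+\infty$ |

More generally, if the hazard rate is bounded by $H$, then $\Gamma\le e^{H\Delta}$ for all $N$. This covers Laplace, logistic and Student noise. Under (P2) with $(1-\gamma)^2+6\xi^2<1$, inequality (7) then gives a single pair $(f,\rho_0)$ on which every swarm size and every monotone rule fails, with probability as close to one as desired.

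The threshold also applies when the noise decreases with $N$. For Gaussian noise, let $\Delta^{d/2}=N^{-\beta}$ and $\Delta/\sigma_N=\sqrt{2r\log N}$, with $\beta,r\in(0,1)$. Then $\Lambda_N\to(1-(1-\sqrt r)^2)/\beta$, so the threshold is
$$r=\big(1-\sqrt{1-\beta}\big)^2.$$
This is the boundary of the maximum test in [10]. Starting from a fixed noise level, it can be crossed by averaging $O(\ell/\Delta^2)$ evaluations per particle. Averaging therefore achieves, at a cost polynomial in $1/\Delta$, what enlarging the swarm achieves only at exponential cost.

### 4.2 Relative noise

The Gaussian oracle of [3] is
$$\hat f(x,\omega)=f(x)+\omega_0+\omega_1f(x),$$
with independent $\omega_j\sim\mathcal N(0,t_j)$. For a single best-of-$N$ selection, the largest variance is known to prevail over the best mean [15, Proposition 3.4]. Lemma 3.4 shows that this effect governs the whole CBO iteration, however slowly $\alpha_N$ grows.

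**Corollary 4.1.** *Let $t_1>0$ and $f>0$. Suppose that $-f$ satisfies A1 with minimizer $z$, and that A2 holds at $z$. Under (P1) or (P2), for every $\alpha_N\to\infty$, the method finds the global maximizer $z$ of $f$.*

*Proof.* The value $\hat f(x,\omega)$ has the law of $f(x)-\sigma(x)\zeta$, where $\sigma(x)^2=t_0+t_1f(x)^2$ and $\zeta\sim\mathcal N(0,1)$. Fix $K$ and $R\le R_K$. Choose $\kappa$ so that
$$\sigma_{\rm in}:=\inf_{x\in Q(z,\kappa R)}\sigma(x)>\sigma_{\rm out}:=\sup_{x\notin Q(z,R/2)}\sigma(x).$$
Take $\theta\in(\sigma_{\rm out}/\sigma_{\rm in},1)$ and $t=\theta\sqrt{2\log N}$. Put
$$H=\mathbb E\big[e^{\alpha\sigma_{\rm in}(\zeta_+\wedge t)}\big],\qquad u=e^{\alpha(\sigma_{\rm in}t-f(z))},\qquad u'=e^{\alpha\sigma_{\rm out}t/\theta}.$$
Then $W_{\rm in}\ge u\,\mathbb P(\zeta\ge t)=uN^{-\theta^2+o(1)}$, and $\pi\le\mathbb P(\zeta>\sqrt{2\log N})=o(1/N)$.

Restricting to $\zeta\ge0$ also gives $W_{\rm in}\ge e^{-\alpha f(z)}H/2$. Outside $Q(z,R/2)$ we have $g\wedge u'\le e^{\alpha\sigma_{\rm out}(\zeta_+\wedge t)/\theta}$. By Jensen's inequality, $W_{\rm out}\le H^q$ with $q=\sigma_{\rm out}/(\theta\sigma_{\rm in})<1$.

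For every fixed $T>0$, eventually $H\ge e^{\alpha\sigma_{\rm in}T}\mathbb P(\zeta\ge T)$. So $\alpha^{-1}\log H\to\infty$ and $W_{\rm out}/W_{\rm in}\to0$. Thus (5) holds. ∎

### 4.3 Subsampling

Let $f=\frac1n\sum_{j=1}^nf_j$ with continuous $f_j$. As in [3], each particle at each iteration averages the $f_j$ over its own uniformly chosen subset of size $b$. Let $f^{(b)}(x)$ be the average of the $b$ smallest values among $f_1(x),\dots,f_n(x)$. For squared residuals, its minimizer is the least trimmed squares estimator [21].

**Corollary 4.2.** *Fix $n$ and $b$. Suppose that $f^{(b)}$ satisfies A1 with minimizer $z$, and that A2 holds at $z$. Under (P1) or (P2), the method finds $z$ for every $\alpha_N\to\infty$.*

*Proof.* We always have $\hat f(x,\omega)\ge f^{(b)}(x)$, with equality with probability at least $\binom nb^{-1}$. Fix $K$ and $R\le R_K$. Choose $\kappa$, a level $y$ and $q>0$ so that $f^{(b)}\le y$ on $Q(z,\kappa R)$ and $f^{(b)}\ge y+q$ outside $Q(z,R/2)$. With $u=e^{-\alpha y}$ and $u'=\infty$, we get $W_{\rm in}\ge u\binom nb^{-1}$, $W_{\rm out}\le ue^{-\alpha q}$ and $\pi=0$. Lemma 3.4 applies. ∎

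The oracle is unbiased, yet $z$ need not minimize $f$. For $f_1=f_2=x^2$, $f_3=(x-3)^2$ and $b=2$, we have $x^*=1$ and $z=0$.

Both corollaries concern the limit $N\to\infty$. The swarm sizes needed to observe them may be far larger than those tested in [3].

## 5 Conclusions

Whether a larger swarm compensates for evaluation noise is decided by the probability of large underestimates. For log-concave additive noise, the worst-case threshold for finding a well of depth $\Delta$ is $NG(b_N-\Delta)=\Delta^{-d/2+o(1)}$. Neither further iterations nor other monotone weights improve it. For a fixed noise law and $\vartheta<1$, the method can be tuned to converge from every admissible initial law exactly when $\mathbb E[e^{-\alpha\omega}]<\infty$ for all $\alpha>0$.

Theorem 3.11 and the converse statements of Theorem 3.10 are proved only under (P1). We have not classified arbitrary noise laws under (P2).

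## Appendix A

The following three results are classical.

**Lemma A.1.** *If $y_1,\dots,y_n$ are exchangeable, square-integrable random vectors, then*
$$\mathbb E\Big[\max_{j\le n}\Big\|\frac{y_1+\dots+y_j}j\Big\|^2\Big]\le4\,\mathbb E\|y_1\|^2.$$
This is Doob's $L^2$ inequality for the reverse martingale of averages.

**Lemma A.2** [8]. *If $F_n$ is the empirical distribution function of $n$ independent uniform variables on $[0,1]$, then $\mathbb P(\sup_{0<u\le1}F_n(u)/u>\lambda)\le1/\lambda$ for all $\lambda>0$.*

**Lemma A.3** ([9]; see also [4, §8.15]). *Let $U_i$ be i.i.d. positive variables such that $y\mapsto\mathbb P(U_1>y)$ is slowly varying at infinity. Then $\sum_{i\le N}U_i/\max_{i\le N}U_i\to1$ in probability.*

*Proof of Lemma 3.1.* Condition (P1) says that $2\xi(\log(\sqrt2N))^{1/2}<\gamma/4$. Assume $\xi>0$, as the estimates on $\eta$ are trivial otherwise. The Gaussian tail bound gives $\mathbb P(|\eta|>\gamma/4)\le N^{-2}$, which implies the probability bound in i). Since $\mathbb E[e^{\eta^2/(4\xi^2)}]=\sqrt2$, Jensen's inequality gives
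$$\mathbb E\big[\max_i|\eta^i_{k,s}|\big]\le2\xi(\log(\sqrt2N))^{1/2}\le\gamma/4.$$

Let $D_{k,s}$ be the diameter of the swarm in coordinate $s$. As $m_k$ is a convex combination of the particles, (1) yields
$$D_{k+1,s}\le\big(1-\gamma+2\max_i|\eta^i_{k,s}|\big)D_{k,s},$$
$$\max_i|x^i_{k+1,s}-x^i_{k,s}|\le\big(\gamma+\max_i|\eta^i_{k,s}|\big)D_{k,s}.$$
The remaining claims in i) follow from the first inequality and the definition of $A^i_k$.

Taking expectations gives $\mathbb E[D_{l,s}\mid\mathcal F_k]\le(1-\gamma/2)^{l-k}D_{k,s}$ for $l\ge k$. The conditional mean of the total motion in coordinate $s$ is therefore at most $\frac{5\gamma}4\cdot\frac2\gamma D_{k,s}\le3D_{k,s}$. Summing over $s$ proves the bounds in ii). Each trajectory thus has finite length almost surely. Since $\sum_k\mathbb E[D_k]<\infty$, the limits coincide. ∎
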